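\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A twisted Malliavin calculus for $q$-Brownian chaos: small balls, absolute continuity and connected support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite sums of multiple integrals of the $q$-Brownian motion, for every $-1<q<1$ and arbitrary square integrable kernels. We prove that such a sum, if it is self-adjoint and non-constant, has an absolutely continuous distribution whose support is an interval. We also prove a Carbery--Wright inequality for sums of order at most $d$, with the optimal exponent $1/d$ and a constant depending only on $q$ and $d$, and we show that the $C^*$-algebra of the $q$-Brownian motion has no non-trivial projection. This answers two questions of Diez. The main tools are a bounded twisted derivative, which replaces the free Malliavin gradient, and a dimension-free Harnack inequality for the $q$-Ornstein--Uhlenbeck semigroup.
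\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 46L54, 60H07, 46L05, 81S05.

\section{Introduction}

Malliavin calculus was created to show that functionals of a Brownian motion have densities. One of its first successes is the theorem of Shigekawa \cite{Shi}: a non-constant finite sum of multiple Wiener--It\^o integrals has an absolutely continuous law. A quantitative counterpart is the inequality of Carbery and Wright \cite{CW}. A Gaussian polynomial of degree $d$ and of $L^2$-norm one has modulus at most $\varepsilon$ with probability $O(d\,\varepsilon^{1/d})$, whatever the number of variables.

\bigbreak
In free probability, Shlyakhtenko and Skoufranis \cite{SS} proved that a non-constant self-adjoint polynomial in finitely many free semicircular variables has no atoms and has an algebraic Cauchy transform. Charlesworth and Shlyakhtenko \cite{CS} and Mai, Speicher and Weber \cite{MSW} excluded atoms under free entropy assumptions, by differentiating an equation $Fp=0$ until no variable is left. Banna and Mai \cite{BM} made this method quantitative. They obtained H\"older continuity of the distribution function, with an exponent which is exponentially small in the degree. Mai \cite{Mai} carried the method to infinitely many variables by means of the free Malliavin calculus of Biane and Speicher \cite{BiS}, and proved that non-constant self-adjoint finite sums of Wigner integrals have no atoms.

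\bigbreak
The $q$-Brownian motion of Bo\.zejko and Speicher \cite{BS91,BKS} interpolates between the fermionic, free and classical Brownian motions. Its multiple integrals were studied by Donati-Martin \cite{DM}. For finitely many $q$-Gaussian variables, Miyagawa and Speicher \cite{MS} constructed conjugate variables for all $|q|<1$, so that the results of \cite{CS,MSW,BM} apply, with constants depending on the number of variables. In infinite dimension and for $q\ne0$ the picture changes. The operator $\Xi_q$, equal to $q^n$ on the $n$-th chaos, takes the place of the rank one projection of the free calculus, and it is not even compact. The von Neumann algebra is not isomorphic to the free one (Caspers \cite{Cas}).

Diez \cite[Section 9]{Diez} pointed out that $\Xi_q$ obstructs the construction of a $q$-Malliavin calculus, and raised two questions. Does Mai's theorem hold for $q$-Brownian chaos? Is the support of the distribution connected, and is the $C^*$-algebra of the process projectionless? The last property was obtained by Dabrowski \cite{Dab} for finitely many variables, when $|q|$ is small in terms of their number. For recent work on the structure of these $C^*$-algebras, see \cite{AJW,KLW}.

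\bigbreak
We answer both questions for all $-1<q<1$. Let $F=\sum_{n=0}^dI_n(f_n)$ be a non-zero sum of multiple integrals, with $d\geq 1$ and kernels which are only assumed square integrable. Theorem \ref{thCW} states that
\[
\tau\big(\one_{[0,\varepsilon]}(|F|)\big)\le C_{q,d}\left(\frac{\varepsilon}{\|F\|_2}\right)^{1/d}.
\]
The exponent is the classical one and cannot be improved. If $F$ is self-adjoint and non-constant, this excludes atoms. Theorem \ref{thAC} goes further and shows that its distribution is absolutely continuous. Theorem \ref{thK} states that projections in matrix algebras over the $q$-Gaussian $C^*$-algebra have integer trace, so that the support is an interval. To our knowledge, for $q\neq0$ and general kernels, even the absence of atoms was open. Our constants are not uniform as $|q|\to1$.

\bigbreak
The idea of lowering the degree of an approximate relation comes from \cite{CS,MSW,Mai}. In those works one takes the trace of what stands to the left of the differentiated variable. We replace this trace by a second quantization into a larger space, chosen so that the crossing factors $q$ cancel exactly. The resulting derivative is bounded, independently of the dimension. It lowers the degree modulo a subspace of variables which are from then on treated as coefficients. A Harnack inequality allows us to divide by the new leading coefficient and to iterate.

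For absolute continuity, we run a Euclidean algorithm on approximate relations. It shows that $F-x$ factors for almost every $x$ with respect to the singular part of the law. We conclude with two theorems on free algebras, due to Vol\v{c}i\v{c} \cite{Vol} and Bergman \cite{Ber}. The proof of Theorem \ref{thK} is independent of the rest. It approximates the process by a random walk whose steps can be removed one at a time without closing a spectral gap.

\section{Definitions and notations}

We fix $q\in(-1,1)$ and put $r=(1+|q|)/2$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $q$. The Hilbert spaces $H,K,L$ are real and separable. We write $L^{\otimes n}$ for the Hilbert tensor power of the complexification of $L$, and $|\cdot|$ for its usual norm.

Let $P_n=\sum_{\sigma\in S_n}q^{\mathrm{inv}(\sigma)}U_\sigma$, where $U_\sigma$ permutes the factors of $L^{\otimes n}$. One has $P_n\ge c^n$ (Bo\.zejko \cite{Bo98}). The $q$-Fock space $\cF(L)$ is the Hilbert sum of the spaces $L^{\otimes n}$ for the inner products $\langle\cdot,P_n\cdot\rangle$. Its norm is $\|\cdot\|_2$, its vacuum vector is $\Omega$, and $\xi^{[n]}$ is the component of $\xi$ in $L^{\otimes n}$.

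For $h\in L$, let $l(h)\xi=h\otimes\xi$ and $s(h)=l(h)+l(h)^*$. The operators $s(h)$ generate a unital $C^*$-algebra $\cA(L)$ and a von Neumann algebra $\cM(L)$, on which the vacuum state $\tau$ is a faithful trace. We identify $L^2(\cM(L),\tau)$ with $\cF(L)$. Right multiplication is given by
\begin{equation}\label{right}
\xi\,s(g)=\xi\otimes g+\rho(g)\xi,\qquad
\rho(g)(f_1\otimes\cdots\otimes f_n)=\sum_{j=1}^nq^{n-j}\langle g,f_j\rangle\, f_1\otimes\cdots\widehat{f_j}\cdots\otimes f_n .
\end{equation}

For $f\in L^{\otimes n}$, $I_n(f)$ is the element of $\cA(L)$ such that $I_n(f)\Omega=f$. When $L=L^2_\R(\R_+)$, it is the multiple integral of $f$ with respect to the $q$-Brownian motion $s(\one_{[0,t]})$. We denote by $\cP_d(L)$ the space of sums $\sum_{n\le d}I_n(f_n)$, and we put $\cP(L)=\bigcup_d\cP_d(L)$. The degree of a non-zero sum is the largest $n$ with $f_n\neq0$. We use three standard facts.

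\begin{enumerate}
\item \emph{Wick formulas} \cite{BKS}. For $f_1,\dots,f_n\in L$, the element $I_n(f_1\otimes\cdots\otimes f_n)$ equals $s(f_1)\cdots s(f_n)$ plus a combination of products over proper subsequences. It is also a combination, with universal coefficients, of products of $n$ creation and annihilation operators of the $f_i$ in which the annihilations act first. The same holds for right multiplication, with the operators of \eqref{right}.
\item \emph{Second quantization} \cite{BKS}. A contraction $B:L_1\to L_2$ induces a unital, trace preserving, completely positive map $\Gamma(B)$, equal to $B^{\otimes n}$ on $L_1^{\otimes n}$. It is an embedding if $B$ is an isometry. If $B$ is the projection $P_H$ onto a subspace $H$, it is the conditional expectation $E_H$ onto $\cM(H)$.
\item \emph{Haagerup--Bo\.zejko inequality} \cite{Bo99}. For $f\in L^{\otimes n}$ and $a\in\cM(L)$,
\begin{equation}\label{haag}
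\|I_n(f)\|\le C(n+1)\|f\|_2,\qquad \|a^{[n]}\|_2\le C(n+1)\|a\|_1 .
\end{equation}
The second inequality is the dual of the first.
\end{enumerate}
In particular $\cP(L)$ is a $*$-algebra, and
\begin{equation}\label{graded}
I_m(f)I_n(g)-I_{m+n}(f\otimes g)\in\cP_{m+n-1}(L).
\end{equation}

\begin{definition}
We put $\|x\|_{(k)}^2=\sum_n(1+n)^{2k}\|x^{[n]}\|_2^2$. The space $\cS(L)$ of smooth elements consists of the $x\in\cF(L)$ for which all these norms are finite.
\end{definition}
By \eqref{haag}, $\cS(L)$ is a $*$-subalgebra of $\cA(L)$, and
\begin{equation}\label{smooth}
\|x\|\le C\|x\|_{(2)},\qquad \|xy\|_{(k)}\le C_k\|x\|_{(k+2)}\|y\|_{(k+1)} .
\end{equation}

We shall cut tensors at an arbitrary position, and it is essential that this costs a constant independent of the position. The upper bound in the next lemma is well known. The lower bound uses the alternating sum over Young subgroups which appears in \cite{BS94}.

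\begin{lemma}\label{cut}
For all $m,n\geq0$, we have $C^{-1}P_m\otimes P_n\le P_{m+n}\le C\,P_m\otimes P_n$.
\end{lemma}
\begin{proof}
For a composition $\alpha=(n_1,\dots,n_k)$ of $n$, put $P_\alpha=P_{n_1}\otimes\cdots\otimes P_{n_k}$ and $k(\alpha)=k$. Then $P_n=\Sigma_\alpha P_\alpha$, where $\Sigma_\alpha$ is the sum of $q^{\mathrm{inv}(\sigma)}U_\sigma$ over the permutations which increase on each block. Thus $\|\Sigma_\alpha\|$ is at most the $|q|$-multinomial coefficient of $\alpha$. It is at most $\prod_{j\geq1}(1-|q|^j)^{-1}$ if $\alpha$ has two blocks, and at most $(1-|q|)^{-i}$ if $\alpha$ consists of one arbitrary block and $i$ singletons. For positive invertible operators we have $X\le\|XY^{-1}\|Y$. This proves the upper bound.

Only the order reversing permutation $w_0$ has no ascent. Inclusion--exclusion therefore gives $\sum_\alpha(-1)^{n-k(\alpha)}\Sigma_\alpha=q^{n(n-1)/2}U_{w_0}$. Multiplying on the left by $P_n^{-1}$, we find that
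\[
\beta_n:=\sum_\alpha(-1)^{k(\alpha)-1}P_\alpha^{-1}\qquad\text{satisfies}\qquad\|\beta_n\|\le c^{-n}|q|^{n(n-1)/2}.
\]
By M\"obius inversion, $P_n^{-1}=\sum_\alpha\beta_{n_1}\otimes\cdots\otimes\beta_{n_k}$. Sort the compositions of $m+n$ according to the block, if there is one, which contains both $m$ and $m+1$. This gives
\[
P_{m+n}^{-1}=P_m^{-1}\otimes P_n^{-1}+\sum_{i=1}^m\sum_{j=1}^nP_{m-i}^{-1}\otimes\beta_{i+j}\otimes P_{n-j}^{-1}.
\]
Hence $\|(P_m\otimes P_n)P_{m+n}^{-1}\|\le1+\sum_{i,j\ge1}(1-|q|)^{-i-j}\|\beta_{i+j}\|\le C$.
\end{proof}

\section{A Harnack inequality for the $q$-Ornstein--Uhlenbeck semigroup}

For complex $|z|<1$, put $T_za=\sum_nz^na^{[n]}$, and let $T_z$ act entrywise on matrices. For real $z$ this is $\Gamma(z\,\id)$.

\begin{proposition}\label{harnack}
Let $k\in\{1,2\}$, and let $a\in M_k(\cM(L))$ be positive with $(\id\otimes\tau)(a)=1$. Then $c\le T_ra\le C$, and each entry $y$ of $(T_ra)^{-1}$ satisfies $\|y\|_{(j)}\le C_j$ for all $j$.
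\end{proposition}
\begin{proof}
We also write $\tau$ for the normalized trace of $M_k(\cM(L))$. By \eqref{haag}, every positive $y$ in this algebra satisfies
\begin{equation}\label{ultra}
\|T_zy\|\le C_\theta\,\tau(y)\qquad(|z|\le\theta<1).
\end{equation}
Fix $r<r_1<r_2<r_3<1$. The logarithm of the Fuglede--Kadison determinant of a holomorphic family is subharmonic (Brown \cite{Br}). Thus $u(z)=\tau(\log|T_za|)$ is subharmonic in the unit disc. Moreover $u(0)=0$, and $u\le B:=\log C_{r_3}$ on $\{|z|\le r_3\}$, where $B\geq0$.

Let $\omega>0$ be the harmonic measure at $0$ of the slit in the domain $\{|z|<r_3\}\setminus[r_1,r_2]$. The two-constants theorem gives $t\in[r_1,r_2]$ such that $u(t)\ge-B/\omega$. For $0<\varepsilon<1$, the projection $e=\one_{[0,\varepsilon]}(T_ta)$ then satisfies
\[
\tau(e)\log(1/\varepsilon)\le B+B/\omega .
\]
By \eqref{ultra}, we can choose $\varepsilon$, depending only on $q$, so that $\|T_{r/t}e\|\le1/2$. Therefore
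\[
T_ra=T_{r/t}T_ta\ge\varepsilon\,T_{r/t}(1-e)\ge\varepsilon/2 .
\]
The upper bound follows from \eqref{ultra}.

Finally, truncate the chaos expansion of $T_ra$ at degree $n$, and the Neumann series for the inverse of this truncation after $n$ terms. Since $c\le T_ra\le C$, this approximates $(T_ra)^{-1}$ by a matrix over $\cP_{n^2}(L)$, with an error at most $Ce^{-cn}$ for $n\ge C$. The last assertion follows.
\end{proof}

\begin{remark}\label{remH}
If $a\ge0$ and $(\id\otimes\tau)(a)$ is only assumed invertible, we may conjugate by its inverse square root. Thus $T_ra$ is still invertible in $M_k(\cS(L))$.
\end{remark}

\section{The twisted Malliavin calculus}

Let $\widetilde L=L\oplus L'$, where $f\mapsto f'$ identifies $L$ with a second copy $L'$. Define
\[
A:L\to\widetilde L,\qquad Af=qf+\sqrt{r^2-q^2}\,f'.
\]
This map has two properties. First, $\langle g,Af\rangle=q\langle g,f\rangle$ for $f,g\in L$. Second, $A/r$ is an isometry, so that $\Gamma(A)$ is $T_r$ followed by an isomorphism onto $\cM(AL)$. In particular Proposition \ref{harnack} applies to $\Gamma(A)$.

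\begin{definition}
For $h\in L$, the twisted derivative is $D_h=\sum_{k\ge1}D_h^k$, where
\[
D_h^k(f_1\otimes\cdots\otimes f_n)=\langle h,f_k\rangle\,Af_1\otimes\cdots\otimes Af_{k-1}\otimes f_{k+1}\otimes\cdots\otimes f_n\in\cF(\widetilde L),
\]
and $D_h^k$ vanishes on tensors of length less than $k$.
\end{definition}

\begin{lemma}\label{bounded}
Let $(e_i)$ be an orthonormal basis of $L$. For $\xi\in\cF(L)$ and $g,h\in L$,
\begin{equation}\label{Dbound}
\sum_i\|D^k_{e_i}\xi\|_2^2\le Cr^{2(k-1)}\|\xi\|_2^2,\qquad\sum_i\|D_{e_i}\xi\|_2^2\le C\|\xi\|_2^2,
\end{equation}
\begin{equation}\label{Dcomm}
D_h\,\rho(g)=\rho(g)\,D_h,\qquad D_h(\xi\,s(g))=D_h(\xi)\,s(g)+\langle h,g\rangle\,\Gamma(A)\xi .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi\in L^{\otimes n}$. By the upper bound of Lemma \ref{cut}, the first sum is at most
\[
Cr^{2(k-1)}\langle\xi,(P_{k-1}\otimes1\otimes P_{n-k})\xi\rangle.
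\]
Two applications of the lower bound give the first inequality. Different values of $n$ contribute orthogonally. Summing over $k$ gives the second inequality.

On $f_1\otimes\cdots\otimes f_n$, both $D_h\rho(g)$ and $\rho(g)D_h$ are sums over $j\ne k$ of terms in which $f_j$ is paired with $g$ and $f_k$ with $h$. In $D_h\rho(g)$, the position $j$ contributes $q^{n-j}\langle g,f_j\rangle$. In $\rho(g)D_h$ it contributes the same factor if $j>k$. If $j<k$, it contributes $q^{n-j-1}\langle g,Af_j\rangle$, which is again the same. This proves the first identity. The second one follows from \eqref{right} and the definition of $D_h$.
\end{proof}

\begin{definition}
For $h\in L$, $a\in\cF(L)$ and $G\in\cM(L)$, we set
\[
\Theta_h(a,G)=D_h(aG)-D_h(a)\,G\in\cF(\widetilde L).
\]
For matrices, we set $\Theta_h(a,G)_{ik}=\sum_j\Theta_h(a_{ij},G_{jk})$.
\end{definition}

This expression is continuous in $a$ for $\|\cdot\|_2$ and in $G$ for $\|\cdot\|$. It vanishes if $G$ is scalar, and
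\begin{equation}\label{leibniz}
\Theta_h(a,G_1G_2)=\Theta_h(a,G_1)\,G_2+\Theta_h(aG_1,G_2).
\end{equation}
Together with \eqref{Dcomm}, this gives the chain rule
\begin{equation}\label{chain}
\Theta_h\big(a,s(g_1)\cdots s(g_n)\big)=\sum_{k=1}^n\langle h,g_k\rangle\,\Gamma(A)\big(a\,s(g_1)\cdots s(g_{k-1})\big)\,s(g_{k+1})\cdots s(g_n).
\end{equation}
The element $a$ will often be a normalized spectral projection of very small trace. It is therefore important that only its $L^1$-norm appears in the next estimate.

\begin{lemma}\label{smoothing}
For $a\in\cM(L)$, $G\in\cS(L)$ and $k\geq0$,
\[
\sum_i\|\Theta_{e_i}(a,G)\|_{(k)}^2\le C_k\,\|a\|_1^2\,\|G\|_{(k+4)}^2 .
\]
\end{lemma}
\begin{proof}
Take first $a\in L^{\otimes m}$ and $G=I_n(f)$, with $f$ an elementary tensor. In the Wick formula, the component $(aG)^{[m+n-2j]}$ is obtained by applying to $a$ first $j$ right annihilations and then $n-j$ right creations. The annihilations commute with $D_h$. For $\xi$ of length $m-j$, we have $D_h(\xi\otimes\eta)-D_h(\xi)\otimes\eta=\sum_{t>m-j}D_h^t(\xi\otimes\eta)$. Hence
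\[
\Theta_h(a,G)=\sum_{j=0}^{m\wedge n}\ \sum_{t>m-j}D_h^t\big((aG)^{[m+n-2j]}\big).
\]
By density this holds for all $f\in L^{\otimes n}$. So $\Theta_h(a,G)$ has degree less than $m+n$, and by \eqref{Dbound} and \eqref{haag},
\[
\Big(\sum_i\|\Theta_{e_i}(a,G)\|_2^2\Big)^{1/2}\le Cr^{(m-n)_+}\|aG\|_2\le Cr^{(m-n)_+}(n+1)\|a\|_2\|f\|_2 .
\]
In general, expand $a$ and $G$ in chaoses and use the second inequality of \eqref{haag}. The square root of the sum in the statement is at most
\[
C\|a\|_1\sum_{m,n}(1+m+n)^k(m+1)(n+1)\,r^{(m-n)_+}\|G^{[n]}\|_2\le C_k\|a\|_1\sum_n(1+n)^{k+3}\|G^{[n]}\|_2 .
\]
We conclude by the Cauchy--Schwarz inequality.
\end{proof}

The left factors in \eqref{chain} are not polynomials, but they belong to $\cM(AL)$. We now introduce a degree which ignores them.

\begin{definition}
A conditioning of $H$ is a triple $(L,K,\Lambda)$, where $H$ and $K$ are closed subspaces of $L$, and $\Lambda:H\to L\ominus K$ is a bounded linear map such that $P_H\Lambda=\id_H$. The trivial conditioning is $(H,0,\id)$.

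We denote by $\cF_d(L,K)$ the closed span of the elementary tensors with at most $d$ factors outside $K$, and we put $\cF_{-1}(L,K)=0$. An element $G\in\cS(L)$ is monic of degree $d$, with leading kernel $g\in H^{\otimes d}$, if
\[
G-I_d(g)\in\cF_{d-1}(L,K).
\]
We allow $g=0$.
\end{definition}

The subspace $\cF_d(L,K)$ is graded and is invariant under left and right multiplication by $\cM(K)$. Multiplication by any $s(g)$ sends it into $\cF_{d+1}(L,K)$. Moreover
\begin{equation}\label{honest}
\cF_d(L,K)\cap\cF(H)=\cP_d(H).
\end{equation}
Indeed, for $n>d$, the $n$-th component of an element of $\cF_d(L,K)$ is orthogonal to every $\Lambda h_1\otimes\cdots\otimes\Lambda h_n$ for the usual inner product. If it lies in $H^{\otimes n}$, it is therefore zero. In particular, the leading kernel in a given degree is unique.

The \emph{extension} of a conditioning is the triple $(\widetilde L,\widetilde K,\widetilde\Lambda)$, where
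\[
\widetilde K=\overline{K+AL},\qquad\widetilde\Lambda h=\Lambda h-\frac{q}{\sqrt{r^2-q^2}}\,(\Lambda h)' .
\]
The vector $\widetilde\Lambda h$ is orthogonal to $K$ and to $AL$. So the extension is again a conditioning, and $\|\widetilde\Lambda\|\le C\|\Lambda\|$. A monic element remains monic for the extension, with the same leading kernel.

For $g\in H^{\otimes d}$ and $h\in H$, let $g_h\in H^{\otimes(d-1)}$ be obtained by pairing the first factor of $g$ with $h$. If $(e_i)$ is an orthonormal basis of $H$, then $g=\sum_ie_i\otimes g_{e_i}$.

\begin{lemma}\label{lower}
Let $G$ be monic of degree $d\ge1$ with leading kernel $g$. For $a\in\cM(L)$ and $h\in H$,
\[
\Theta_{\Lambda h}(a,G)-\Gamma(A)(a)\,I_{d-1}(g_h)\in\cF_{d-2}(\widetilde L,\widetilde K).
\]
\end{lemma}
\begin{proof}
By the Wick formula and \eqref{haag}, $G-I_d(g)$ is a norm limit of combinations of products $s(g_1)\cdots s(g_n)$ with at most $d-1$ vectors outside $K$. Since $\Lambda h\perp K$, a non-zero term of \eqref{chain} removes one of these vectors. Its left factor lies in $\cM(\widetilde K)$. So this term belongs to $\cF_{d-2}(\widetilde L,\widetilde K)$.

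By linearity and continuity, it remains to consider $G=s(g_1)\cdots s(g_d)$ with $g_i\in H$. The terms $k\ge2$ of \eqref{chain} belong to $\cF_{d-2}(\widetilde L,\widetilde K)$. The term $k=1$ is $\langle h,g_1\rangle\,\Gamma(A)(a)\,s(g_2)\cdots s(g_d)$, as required.
\end{proof}

\section{Small ball estimates for $q$-Brownian chaos}

\begin{theorem}\label{thCW}
Let $-1<q<1$ and $d\ge1$. There is a constant $C_{q,d}$ such that, for every real separable Hilbert space $H$, every non-zero $F\in\cP_d(H)$ and every $\varepsilon\geq0$,
\[
\tau\big(\one_{[0,\varepsilon]}(|F|)\big)\le C_{q,d}\left(\frac{\varepsilon}{\|F\|_2}\right)^{1/d}.
\]
In particular $F$ is injective. If $F$ is self-adjoint with variance $\sigma^2>0$, its distribution $\mu$ satisfies $\mu(I)\le C_{q,d}(|I|/\sigma)^{1/d}$ for every interval $I$.
\end{theorem}

We first prove a statement which is stable under differentiation.

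\begin{proposition}\label{ball}
Let $(L,K,\Lambda)$ be a conditioning with $\|\Lambda\|\le\lambda$. Let $G=G_0+R$, where $G_0$ is monic of degree $d\ge0$ with leading kernel $g$, and $R\in\cS(L)$. For every projection $p\in\cM(L)$ of trace $\alpha>0$,
\[
|g|\le C_{q,d,\lambda}\left(\alpha^{-d-1/2}\|Gp\|_2+\|R\|_{(5d+2)}\right).
\]
\end{proposition}
\begin{proof}
In this proof the constants may depend on $d$ and $\lambda$. Put $\varepsilon=(2/\alpha)^{1/2}\|Gp\|_2$, and let
\[
p_1=\one_{[0,\varepsilon]}(|G|),\qquad p_2=\one_{[0,\varepsilon]}(|G^*|).
\]
These projections have the same trace $\beta$. We have $\beta\ge\alpha/2$: this follows from $\varepsilon^2\tau(p(1-p_1))\le\|Gp\|_2^2$ if $\varepsilon>0$, and from $p\le p_1$ if $\varepsilon=0$.

If $d=0$, then $G_0$ is the scalar $g$, and $|g|\le\varepsilon+\|R\|$ because $p_1\ne0$. The result follows from \eqref{smooth}.

Let $d\ge1$, and assume the result in degree $d-1$. Put $a=p_2/\beta$ and $b=\Gamma(A)a$. For an orthonormal basis $(e_i)$ of $H$, set
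\[
G_i=b^{-1}\Theta_{\Lambda e_i}(a,G),\qquad R_i=b^{-1}\Theta_{\Lambda e_i}(a,R).
\]
By Proposition \ref{harnack} and Lemmas \ref{smoothing} and \ref{lower}, the element $G_i-R_i$ is monic of degree $d-1$ for the extended conditioning, with leading kernel $g_{e_i}$. Since $\|a\|_1=1$, the same results and \eqref{smooth} give
\[
\sum_i\|R_i\|_{(5d-3)}^2\le C\|R\|_{(5d+2)}^2.
\]
Next, $\|a\|_2=\beta^{-1/2}$, $\|aG\|_2\le\varepsilon\beta^{-1/2}$ and $\|Gp_1\|\le\varepsilon$. From the identity
\begin{equation}\label{key}
\Theta_h(a,G)\,p_1=D_h(aG)\,p_1-D_h(a)\,Gp_1
\end{equation}
and from \eqref{Dbound}, we obtain $\sum_i\|G_ip_1\|_2^2\le C\varepsilon^2/\beta$.

Apply the induction hypothesis to each $G_i$ with the projection $p_1$, and sum the squares. Since $|g|^2=\sum_i|g_{e_i}|^2$, we get $|g|\le C(\beta^{-d}\varepsilon+\|R\|_{(5d+2)})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thCW}]
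Write $F=\sum_{n\le d}I_n(f_n)$, and suppose that $p=\one_{[0,\varepsilon]}(|F|)$ has trace $\alpha>0$. For $0\le k\le d$, apply Proposition \ref{ball} to the trivial conditioning, with $G=F$ and $R=\sum_{n>k}I_n(f_n)$. This gives
\[
|f_k|\le C_{q,d}\Big(\varepsilon\alpha^{-k}+\sum_{n>k}|f_n|\Big).
\]
By downward induction on $k$, we obtain $\|F\|_2\le C_{q,d}\,\varepsilon\alpha^{-d}$. For the last assertion, apply this to $F-x$, where $x$ is the center of $I$, and note that $\|F-x\|_2\ge\sigma$.
\end{proof}

\begin{remark}
For $h\neq0$, the density of $s(h)$ is continuous and positive at $0$ \cite{BKS}. The example $F=s(h)^d$ therefore shows that the exponent $1/d$ is optimal for every $q$.
\end{remark}

\section{Singular families and factorization}

In this section we show that approximate relations between chaotic variables come from exact factorizations.

\begin{definition}
Let $H\subset L$. A finite family $(G_i)$ in $\cS(L)$ is singular if $E_H(\sum_iG_i^*G_i)$ is not invertible. Equivalently, there are $y_n\in\cM(H)$ with $\|y_n\|_2=1$ and $\|G_iy_n\|_2\to0$ for every $i$.
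\end{definition}

A singular family remains singular if one removes some of its elements, enlarges $L$, or adds a combination $\sum_ib_iG_i$ with smooth coefficients.

Put $L^{(N)}=H\oplus(L\ominus H)^{\oplus N}$. Let $\iota_1,\dots,\iota_N$ be the natural isometries of $L$ into $L^{(N)}$, and let $\pi_j=\Gamma(\iota_j)$. For $i\ne j$ we have $\iota_i^*\iota_j=P_H$, and hence $E_{\iota_iL}\,\pi_j=E_H$. For $y\in\cS(L)$, the elements $\pi_j(y)-E_Hy$ are thus orthogonal. Approximating $y$ in norm by elements of $\cP(L)$ and using \eqref{haag}, we get
\begin{equation}\label{lln}
\lim_{N\to\infty}\Big\|\frac1N\sum_{j=1}^N\pi_j(y)-E_Hy\Big\|=0 .
\end{equation}

\begin{proposition}\label{gap}
Let $G$ be a finite column over $\cS(L)$ such that $Q=G^*G$ is injective. Let $a_1,\dots,a_m$ be rows over $\cM(L)$ with $a_\nu G=0$, let $h_1,\dots,h_m\in L$, and put $G'_\nu=\Theta_{h_\nu}(a_\nu,G)\in\cS(\widetilde L)$.
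\begin{enumerate}
\item If $Q$ is not invertible, then $Q':=Q+\sum_\nu E_L\big((G'_\nu)^*G'_\nu\big)$ is not invertible.
\item If the entries of $G$ form a singular family, it remains singular when $G'_1,\dots,G'_m$ are added.
\end{enumerate}
\end{proposition}
\begin{proof}
1. We assume that $Q'$ is invertible, and we prove that $Q$ is invertible. The constants may depend on all the data, but not on the parameter $w$ below.

Write $G=UQ^{1/2}$ with $U^*U=1$, and put $e=1-UU^*$. Then $a_\nu e=a_\nu$. Choose rows $u_\nu$ over $\cP(L)$ close to $a_\nu$ in $L^2$. By Lemma \ref{smoothing}, $\Theta_{h_\nu}(u_\nu e,G)$ is close to $G'_\nu$ in operator norm. If the approximation is good enough, we thus have
\begin{equation}\label{below}
\|y\|_2\le C\Big(\|Gy\|_2+\sum_\nu\|\Theta_{h_\nu}(u_\nu e,G)\,y\|_2\Big),\qquad y\in\cM(L).
\end{equation}

For $w\in\C\setminus[0,\infty)$, put $S=(Q-w)^{-1}$, $\sigma(w)=\|S\|_2$ and $\gamma(w)=\|GS\|_2$. We drop the indices $\nu$ and $h_\nu$. Applying \eqref{leibniz} to $S(Q-w)=1$ gives $\Theta(y,S)=-\Theta(yS,G^*G)S$ for all $y$. Using \eqref{leibniz} twice more, we obtain
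\[
\Theta(u,GS)=\Theta(u-uGSG^*,G)\,S-\Theta(uGS,G^*)\,GS .
\]
Since $1-GSG^*=e-wUSU^*$, this reads
\[
\Theta(ue,G)\,S=D(uGS)-D(u)\,GS+w\,\Theta(uUSU^*,G)\,S+\Theta(uGS,G^*)\,GS .
\]
The entries of $D(u)$ lie in $\cP(\widetilde L)$, so they are bounded. By Lemmas \ref{bounded} and \ref{smoothing}, the four terms on the right have $L^2$-norms at most $C\gamma$, $C\gamma$, $C|w|\sigma^2$ and $C\gamma^2$. Moreover $\gamma\le1+\gamma^2$, and $\gamma^2=\tau(Q|S|^2)\le\|S\|_1+|w|\sigma^2$. Taking $y=S$ in \eqref{below}, we find
\[
\sigma\le C\big(1+\|S\|_1+|w|\sigma^2\big).
\]

For $|w|\le\eta/2$, we have $\|S\|_1\le\tau(\one_{[0,\eta]}(Q))^{1/2}\sigma+2/\eta$. As $Q$ is injective, we can fix $\eta>0$ so small that the first of these terms is absorbed in the left-hand side. Thus
\begin{equation}\label{quad}
\sigma\le C_1(1+|w|\sigma^2)\qquad\text{for }|w|\le\eta/2 .
\end{equation}
On the connected set $\{|w|<\min(\eta/2,1/(4C_1^2))\}\setminus[0,\infty)$, the continuous function $\sigma$ therefore omits the value $2C_1$. When $w\to0$ along the negative axis, $|w|\sigma(w)\to0$ by dominated convergence, and \eqref{quad} gives $\sigma<2C_1$. So $\sigma<2C_1$ on the whole set.

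Let $\mu_Q$ be the distribution of $Q$. For all small real $t$ and all small $\varepsilon>0$, we get
\[
\mu_Q([t-\varepsilon,t+\varepsilon])\le2\varepsilon^2\sigma(t+i\varepsilon)^2\le8C_1^2\varepsilon^2 .
\]
Hence $\mu_Q$ vanishes near $0$. Since $\tau$ is faithful, $Q$ is invertible.

\medskip
2. Stack the columns $\pi_1(G),\dots,\pi_N(G)$ into one column over $\cS(L^{(N)})$. The operator $\sum_j\pi_j(Q)$ is injective. It is not invertible, because its expectation $NE_HQ$ is not. Apply part 1 to this column, with the vectors $\iota_jh_\nu$ and the rows $\pi_j(a_\nu)$ completed by zeros. The definition of $\Theta$ is compatible with isometric embeddings, so we find that $\sum_j\pi_j(Q')$ is not invertible. By \eqref{lln}, $E_HQ'$ is not invertible.
\end{proof}

The next lemma is one step of the Euclidean algorithm.

\begin{lemma}\label{euclid}
Fix a conditioning. Let $\cG$ be a singular family containing an injective element. Let $G_1,G_2\in\cG$ be monic of degree $m\ge1$ and linearly independent over $\C$, and let $g$ be the leading kernel of $G_1$. For every $h\in H$ there is $G'$, monic of degree $m-1$ for the extended conditioning and with leading kernel $g_h$, such that $\cG\cup\{G'\}$ is singular.
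\end{lemma}
\begin{proof}
Let $e\in M_2(\cM(L))$ be the projection onto the orthogonal complement of the range of the column $(G_1,G_2)^T$. The scalar matrix $\bar e=(\id\otimes\tau)(e)$ satisfies $0\le\bar e\le1$ and $\Tr\,\bar e\ge1$. If it were not invertible, it would fix a non-zero vector $v\in\C^2$. By faithfulness we would have $ev=v$, and so $\bar v_1G_1+\bar v_2G_2=0$. Hence $\bar e$ is invertible. By Remark \ref{remH}, $b=\Gamma(A)e$ is invertible in $M_2(\cS(AL))$.

By Proposition \ref{gap}, applied to the two rows of $e$ completed by zeros, we may add to $\cG$ the elements
\[
G'_\nu=\Theta_{\Lambda h}(e_{\nu1},G_1)+\Theta_{\Lambda h}(e_{\nu2},G_2),\qquad\nu=1,2 .
\]
By Lemma \ref{lower}, $G'=(b^{-1})_{11}G'_1+(b^{-1})_{12}G'_2$ has the required properties.
\end{proof}

\begin{proposition}\label{factor}
Let $F\in\cP(H)$ have degree $d$. Suppose that, for some conditioning, there is a monic $G$ of degree less than $d$, with non-zero leading kernel, such that $\{F,G\}$ is singular. Then $F$ is a product of two non-scalar elements of $\cP(H)$.
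\end{proposition}
\begin{proof}
Among all conditionings and all such $G$, choose one whose degree $m_0$ is minimal, and let $g\neq0$ be its leading kernel. A singular family cannot contain a non-zero scalar, so $1\le m_0<d$. By Theorem \ref{thCW}, $F$ is injective. Lemma \ref{euclid} and minimality then give the following statement.

\medskip
$(*)$ \emph{In a singular family containing $F$, let $G_1,G_2$ be monic of degree $m_0$ for a common conditioning. If the leading kernel of $G_1$ is non-zero, then $G_2\in\C G_1$.}

\medskip
We first show that $G\in\cP_{m_0}(H)$. The triple
\[
\big(L^{(2)},\ \overline{\iota_1K+\iota_2K},\ \iota_1\Lambda+\iota_2\Lambda-\id_H\big)
\]
is a conditioning, because $\iota_j^*(\iota_1\Lambda+\iota_2\Lambda-\id_H)=\Lambda$ for $j=1,2$. For this conditioning, $\pi_1(G)$ and $\pi_2(G)$ are monic with the same leading kernel $g$. The family $\{F,\pi_1(G),\pi_2(G)\}$ is singular, with the same vectors $y_n$ as $\{F,G\}$. By $(*)$, $\pi_1(G)=\pi_2(G)$. Applying $E_{\iota_1L}$ gives $G=E_HG$, and \eqref{honest} gives $G\in\cP_{m_0}(H)$. In particular $G$ is monic for every conditioning.

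\medskip
Next, let $P$ be monic of degree $m\ge m_0$ for some conditioning, with leading kernel $u$, and suppose that $\{F,G,P\}$ is singular. We claim that
\begin{equation}\label{divis}
u\in H^{\otimes(m-m_0)}\otimes g .
\end{equation}
For $m=m_0$ this follows from $(*)$. For $m>m_0$, add to the family the monic element $P_0=s(h_0)^{m-m_0}G$, where $0\ne h_0\in H$. If $P\in\C P_0$, then \eqref{divis} is clear. Otherwise apply Lemma \ref{euclid} to $P$ and $P_0$. By induction on $m$, we obtain $u_h\in H^{\otimes(m-1-m_0)}\otimes g$ for every $h\in H$. This implies \eqref{divis}.

\medskip
Finally, suppose that $F\notin\cP(H)G$, and choose $B\in\cP(H)$ so that $P=F-BG$ has the least possible degree $m$. The family $\{F,G,P\}$ is singular, so $m\ge m_0$ by minimality of $m_0$. By \eqref{divis} and \eqref{graded}, subtracting a further left multiple of $G$ lowers the degree of $P$. This is a contradiction. Hence $F=BG$, and $B$ has degree $d-m_0\geq1$.
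\end{proof}

\section{Absolute continuity of $q$-Brownian chaos}

\begin{theorem}\label{thAC}
Let $-1<q<1$, and let $H$ be a real separable Hilbert space. The distribution of every non-scalar self-adjoint $F\in\cP(H)$ is absolutely continuous with respect to the Lebesgue measure.
\end{theorem}

We need two known results about a non-scalar element $F$ of a free associative algebra over $\C$.
\begin{itemize}
\item (Vol\v{c}i\v{c} \cite{Vol}.) If $F-x$ is a product of two non-scalar elements for infinitely many $x\in\C$, then $F=\varphi(G)$ for some element $G$ and some $\varphi\in\C[t]$ of degree at least $2$.
\item (Bergman \cite{Ber}.) The centralizer of $F$ has the form $\C[Z]$.
\end{itemize}
The first result is stated for finitely many generators. This is no restriction, since the factors of $F-x$ involve only generators which occur in $F$. The following lemma, an instance of Cohn's weak algorithm \cite[Chapter 2]{Cohn}, makes both results available.

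\begin{lemma}\label{free}
The algebra $\cP(H)$ is a free associative algebra over $\C$.
\end{lemma}
\begin{proof}
Let $T$ be the algebraic direct sum of the spaces $T_n=H^{\otimes n}$, with product $\otimes$. Let $T_n^0\subset T_n$ consist of the finite sums of products of two homogeneous elements of positive degree. For $n\ge1$, choose a Hamel basis $X_n$ of a complement of $T_n^0$ in $T_n$. The words in $X=\bigcup_nX_n$ span $T$.

Consider a finite homogeneous relation $\sum_{x\in X}x\otimes t_x=0$ of degree $n$. Suppose that some $t_x$ is non-zero, and let $m$ be the largest degree of such an $x$. Pair the last $n-m$ factors with a vector $v\in H^{\otimes(n-m)}$. This shows that $\sum_{x\in X_m}\langle v,t_x\rangle x\in T_m^0$. So $\langle v,t_x\rangle=0$ for all $v$ and all $x\in X_m$, a contradiction. By induction on the degree, the words in $X$ are linearly independent.

By \eqref{graded}, the multiple integrals of the elements of $X$ then generate $\cP(H)$ freely.
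\end{proof}

\begin{proof}[Proof of Theorem \ref{thAC}]
We argue by induction on the degree $d$ of $F$. Let $f=F^{[d]}$, let $\mu$ be the distribution of $F$, and suppose that its singular part $\mu_s$ is not zero. Fix $h\in H$ such that $f_h\ne0$. For $x$ in the support of $\mu$ and $\eta>0$, put
\[
p_\eta=\one_{[x-\eta,x+\eta]}(F),\qquad\alpha_\eta=\tau(p_\eta),\qquad a_\eta=p_\eta/\alpha_\eta,\qquad G_\eta=\big(\Gamma(A)a_\eta\big)^{-1}\Theta_h(a_\eta,F).
\]
By Lemma \ref{lower}, $G_\eta$ is monic of degree $d-1$ for the extension of the trivial conditioning, with leading kernel $f_h$. By Proposition \ref{harnack} and Lemma \ref{smoothing}, each norm $\|G_\eta\|_{(k)}$ is bounded uniformly in $\eta$.

By \eqref{haag} and Lemma \ref{smoothing}, the maps $\varphi\mapsto\Gamma(A)\varphi(F)$ and $\varphi\mapsto\Theta_h(\varphi(F),F)$ extend to bounded operators from $L^1(\mu)$ to the separable Hilbert space with norm $\|\cdot\|_{(2)}$. By the Radon--Nikodym theorem, each is given by integration against a bounded measurable function with values in that space. By Lebesgue's differentiation theorem for $\mu$ and by \eqref{smooth}, both $\Gamma(A)a_\eta$ and $\Theta_h(a_\eta,F)$ converge in operator norm as $\eta\to0$, for $\mu$-almost every $x$. Since $\Gamma(A)a_\eta\geq c$, the elements $G_\eta$ then converge in norm to some $G_x$. This limit is smooth and monic of degree $d-1$, with leading kernel $f_h$.

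Now $\Theta_h(a_\eta,F)=\Theta_h(a_\eta,F-x)$. By the identity \eqref{key}, the unit vectors $y_\eta=\alpha_\eta^{-1/2}p_\eta$ satisfy
\[
\|(F-x)y_\eta\|_2\le\eta,\qquad\|G_\eta y_\eta\|_2\le C|h|\,\eta/\alpha_\eta .
\]
For $\mu_s$-almost every $x$, we have $\alpha_\eta/\eta\to\infty$, so that $\{F-x,G_x\}$ is singular. By Proposition \ref{factor}, $F-x$ is then a product of two non-scalar elements of $\cP(H)$. For $d=1$ this is already a contradiction.

By Theorem \ref{thCW}, $\mu_s$ has no atoms, so there are infinitely many such $x$. By Lemma \ref{free} and Vol\v{c}i\v{c}'s theorem, $F=\varphi(G)$ with $\deg\varphi\ge2$. The centralizer $\C[Z]$ of $F$ in $\cP(H)$ contains $G$ and is closed under adjoints. One of the real and imaginary parts of $Z$ is non-scalar. Its degree is at most that of $Z$, so it is an affine function of $Z$. We may therefore assume that $Z=Z^*$.

Then $F=\psi(Z)$, where $\psi$ is a real polynomial of degree at least $2$. Thus $Z$ has degree less than $d$, and its distribution is absolutely continuous by the induction hypothesis. So is the image $\mu$ of this distribution under $\psi$, which contradicts $\mu_s\ne0$.
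\end{proof}

\section{Connectedness of the support}

\begin{theorem}\label{thK}
Let $-1<q<1$, and let $H$ be a real separable Hilbert space. For every $k\ge1$ and every projection $p\in M_k(\cA(H))$, the number $(\Tr\otimes\tau)(p)$ is an integer. In particular $\cA(H)$ has no projection other than $0$ and $1$, and the distribution of each of its self-adjoint elements has connected support.
\end{theorem}

For an invertible self-adjoint matrix $Y$ over a tracial $C^*$-algebra, put
\[
\nu(Y)=(\Tr\otimes\tau)\big(\one_{(-\infty,0)}(Y)\big).
\]
This function is locally constant for the operator norm. We call the algebra \emph{integral} if $\nu$ takes only integer values. Since $\nu(1-2p)=(\Tr\otimes\tau)(p)$, we must show that $\cA(H)$ is integral.

We use the Fock representation \cite{BS94} of the relations
\[
l_i^*l_j=\delta_{ij}+q_{ij}\,l_jl_i^*\quad(1\le i,j\le N),\qquad q_{ii}=0,\qquad q_{ij}=q\ \text{ for }i\ne j .
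\]
The vacuum state $\tau$ is a faithful trace on the von Neumann algebra generated by the $x_i=l_i+l_i^*$. A mixed moment of the $x_i$ is a sum over the pairings which join equal indices, each crossing of an $i$-pair with a $j$-pair having weight $q_{ij}$. The Wick formulas and the inequality \eqref{haag} remain valid, with a constant depending only on $q$ (Kr\'olak \cite{Kr}, Nou \cite{Nou}). Put $B_j=C^*(1,x_1,\dots,x_j)$.

The next lemma uses linearization, as Haagerup, Schultz and Thorbj{\o}rnsen do in the free case \cite{HST}. The identity $\nu(Y)=\nu(m^{-1})$ in its proof is a form of the band mass formula of Alt, Erd\H{o}s and Kr\"uger \cite{AEK}.

\begin{lemma}\label{integral}
The algebras $B_0,\dots,B_N$ are integral.
\end{lemma}
\begin{proof}
This is clear for $B_0=\C$. Assume that $B=B_{j-1}$ is integral, and let $Y$ be an invertible self-adjoint matrix over $B_j$. We may assume that its entries are polynomials in $x_j$ with coefficients in $B$. If $Y=Y_0+uv+v^*u^*$, then the matrix
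\[
\begin{pmatrix}Y_0&u&v^*\\u^*&0&-1\\v&-1&0\end{pmatrix}\qquad\text{is congruent to}\qquad Y\oplus\begin{pmatrix}0&-1\\-1&0\end{pmatrix}
\]
by a unipotent triangular matrix. It is therefore invertible, and its value of $\nu$ differs from $\nu(Y)$ by an integer. Splitting words repeatedly in this way, we reduce to the case
\[
Y=a+a_1\otimes x_j,\qquad a=a^*\in M_n(B),\quad a_1=a_1^*\in M_n(\C).
\]
Put $l=a_1\otimes l_j$, so that $Y=a+l+l^*$.

Let $W$ be a product of $k$ operators $l_i$ or $l_i^*$ with $i<j$, in which the annihilations act first. Since $l_j^*l_j=1$, the relations give $l_j^*Wl_j=q^kW$. By the Wick formula, $l_j^*Bl_j\subset B$. So $\eta(b)=l^*bl$ maps $M_n(B)$ to itself. If $m\in M_n(B)$ is invertible and satisfies
\begin{equation}\label{dyson}
m^{-1}=a-z-\eta(m),
\end{equation}
then
\begin{equation}\label{LU}
Y-z=(1+l^*m)\,m^{-1}\,(1+ml).
\end{equation}

For large $|z|$, the contraction principle gives a solution $m(z)=O(1/|z|)$ of \eqref{dyson}. Let $E$ be the trace preserving conditional expectation onto $M_n(B'')$. Invert the outer factors of \eqref{LU} by Neumann series. Since $l^*$ vanishes on $\C^n\otimes B\Omega$, we find
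\[
m(z)=E\big((Y-z)^{-1}\big).
\]
The right-hand side is holomorphic on the resolvent set $\mathcal O$ of $Y$, which is connected and contains $0$. By analytic continuation it lies in $M_n(B)$, and it is a two-sided inverse of $a-z-\eta(m(z))$, for all $z\in\mathcal O$. Thus \eqref{dyson} and \eqref{LU} hold on $\mathcal O$.

By \eqref{LU}, $1+m(z)l$ is left invertible on $\mathcal O$, and it is invertible for large $|z|$. The invertible operators form an open and closed subset of the left invertible ones. So $1+m(z)l$ is invertible on $\mathcal O$. For $|\zeta|=1$, a gauge unitary of the Fock space sends $l_j$ to $\zeta l_j$ and commutes with $B$. Hence the spectrum of $m(z)l$ never meets the unit circle. Its Riesz projection for the unit disc is continuous on $\mathcal O$ and equals $1$ for large $|z|$. Therefore $m(0)l$ has spectral radius less than $1$.

With $m=m(0)=m^*$, the operators
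\[
(1+tml)^*\,m^{-1}\,(1+tml)=m^{-1}+t^2\eta(m)+t\,a_1\otimes x_j,\qquad0\le t\le1,
\]
form a path of invertible self-adjoint elements of $M_n(B_j)$, from $m^{-1}\in M_n(B)$ to $Y$. So $\nu(Y)=\nu(m^{-1})$ is an integer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thK}]
By approximation, it suffices to consider an invertible matrix $P(s)$, where $P$ is a self-adjoint polynomial with coefficients in $M_k(\C)$, and $s=(s(e_1),\dots,s(e_n))$ for orthonormal $e_1,\dots,e_n\in H$. Take $N=nM$ and
\[
y_i=\frac1{\sqrt M}\sum_{(i-1)M<j\le iM}x_j,\qquad1\le i\le n .
\]
In a mixed moment of the $y_i$, the terms in which two pairs carry the same index contribute $O(1/M)$. In the other terms every crossing has weight $q$. As in Speicher's central limit theorem \cite{Sp}, the moments of $y$ thus converge to those of $s$ when $M\to\infty$.

A uniform Haagerup inequality turns this into a norm estimate, by a known argument (see for instance \cite{Bra}). For a $k\times k$ matrix polynomial $Q$ of degree $d$ and an integer $t\geq1$,
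\[
\|Q(y)\|^{2t}\le C_k(2td+1)^2\,\|(Q^*Q)^t(y)\|_2 .
\]
Letting $M\to\infty$ and then $t\to\infty$, we get $\limsup_M\|Q(y)\|\le\|Q(s)\|$.

Apply this to $Q=P$ and to $Q=\|P(s)\|^2-P^2$. For large $M$, the spectrum of $P(y)$ lies in a fixed compact subset of $\R\setminus\{0\}$. Convergence of moments now gives $\nu(P(y))\to\nu(P(s))$. By Lemma \ref{integral}, the limit is an integer.

The other assertions follow from the faithfulness of $\tau$. Indeed, the support of the distribution of a self-adjoint element is its spectrum, and a gap in the spectrum would give a projection of $\cA(H)$ with trace strictly between $0$ and $1$.
\end{proof}

\section{Open problems}

Our arguments leave the following questions open.
\begin{enumerate}
\item In the Gaussian case, the last inequality of Theorem \ref{thCW} holds for Borel sets and not only for intervals. Is this true for $q$-Brownian chaos? Is the density in Theorem \ref{thAC} analytic outside a finite set?
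\item Can the constant of Theorem \ref{thCW} be chosen uniformly for $0\le q<1$? The Harnack inequality has no such uniform version, so another argument would be needed. Uniformity fails as $q\to-1$, since the limiting law of $s(h)$ has atoms.
\item Theorem \ref{thK} determines the range of the trace on $K_0(\cA(H))$. Is the unital inclusion of $\C$ into $\cA(H)$ a $KK$-equivalence for all $q$ and $H$?
\end{enumerate}

\end{document}
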